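# Limits of the Subpartition Approach to Box-Half-Mengerian Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Chen, and Zang proved that a hypergraph is box-half-Mengerian whenever each of its edge collections admits a quasi-equitable subpartition. We show that the converse fails, already for a clutter with 25 vertices and 11 edges. Changing the degree bounds does not repair it. If a rule on the degrees of the two parts is closed under balancing and holds for all box-half-Mengerian clutters, then for every $k$ it also holds for a Mengerian clutter that is not box-TDI/$k$. For quarter-integral duals the gap is as large as possible: every 0–1 matrix is the trace of an edge collection that cannot be rearranged, in a clutter that is half-Mengerian and box-TDI/4. In such clutters on $n$ vertices, the best subpartition can have imbalance of order $\sqrt n$, which is the worst order possible for any hypergraph.

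*Key words.* Hypergraph, box-total dual integrality, half-integrality, equitable subpartition, discrepancy.

## 1 Introduction

The Ghouila-Houri theorem characterizes totally unimodular matrices by the existence of evenly balanced partitions of their sets of rows (see Theorem 19.3 in [12]). For packing and covering problems there are similar balancing conditions, and they are known to be sufficient for integral or half-integral dual solutions. This paper asks how close the half-integral conditions come to being necessary.

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with edge-vertex incidence matrix $A$. It is a *clutter* if none of its edges contains another. Let $\boldsymbol w$ be an integral vector on $V$, and let $\boldsymbol l,\boldsymbol u$ be rational vectors, with $u(v)=+\infty$ allowed. The dual of $\min\{\boldsymbol w^T\boldsymbol x: A\boldsymbol x\ge \mathbf 1,\ \boldsymbol x\ge\mathbf 0,\ \boldsymbol u\ge \boldsymbol x\ge \boldsymbol l\}$ is

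$$\max\{\boldsymbol\alpha^T\mathbf 1+\boldsymbol\beta^T\boldsymbol l-\boldsymbol\gamma^T\boldsymbol u:\ \boldsymbol\alpha^TA+\boldsymbol\beta^T-\boldsymbol\gamma^T\le \boldsymbol w^T,\ \ \boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma\ge\mathbf 0\},\tag{1.1}$$

where $\gamma(v)$ is omitted if $u(v)=+\infty$. We say that $\mathcal H$ is *box-TDI/$k$* if (1.1) has a $\frac1k$-integral optimal solution whenever its optimum is finite. For $k=1$ and $k=2$ the usual names are *box-Mengerian* and *box-half-Mengerian*. If the requirement is imposed only on the packing program

$$\max\{\boldsymbol\alpha^T\mathbf 1:\ \boldsymbol\alpha^TA\le \boldsymbol w^T,\ \boldsymbol\alpha\ge\mathbf 0\},\tag{1.2}$$

then $\mathcal H$ is *Mengerian* or *half-Mengerian*, respectively.

A *collection* is a multiset of edges, and $d_\Lambda(v)$ is the number of members of a collection $\Lambda$ that contain $v$. A *subpartition* of $\Lambda$ is a pair $(\Lambda_1,\Lambda_2)$ of collections such that

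(i) $|\Lambda_1|+|\Lambda_2|\ge|\Lambda|$; and

(ii) $d_{\Lambda_1}(v)+d_{\Lambda_2}(v)\le d_\Lambda(v)$ for all $v\in V$.

The members of $\Lambda_1$ and $\Lambda_2$ need not come from $\Lambda$. Consider the following conditions on a vertex $v$:

(iii) $\max\{d_{\Lambda_1}(v),d_{\Lambda_2}(v)\}\le\lceil d_\Lambda(v)/2\rceil$;

(iii′) $\max\{d_{\Lambda_1}(v),d_{\Lambda_2}(v)\}\le2\lceil d_\Lambda(v)/4\rceil$;

(iv) $|d_{\Lambda_1}(v)-d_{\Lambda_2}(v)|\le2$;

(iv′) condition (iv) holds if $d_{\Lambda_1}(v)+d_{\Lambda_2}(v)=d_\Lambda(v)$.

A subpartition is *equitable* if all vertices satisfy (iii). It is *pseudo-equitable* if they all satisfy (iii′) and (iv), and *quasi-equitable* if they all satisfy (iii′) and (iv′). A hypergraph is *ESP*, *PESP*, or *QESP* if each of its collections has a subpartition of the corresponding kind. The ESP property is due to Ding and Zang [6]. The other two were introduced by Chen, Chen, and Zang, who proved the following.

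**Theorem 1.1** [3] *ESP hypergraphs are box-Mengerian. QESP hypergraphs, and in particular PESP hypergraphs, are box-half-Mengerian.*

As noted in [3], subpartitions satisfying (iii′) alone already make a hypergraph half-Mengerian (see [7]).

Earlier work on converses concerns the integral case. Ding, Zang, and Zhao [8] conjectured that box-perfect graphs are characterized both by the analogous ESP property and by a list of excluded subgraphs. Chervet, Grappe, and Robert [4] refuted the second characterization, and to our knowledge the first is open. Ding, Tan, and Zang [5] extended the ESP property to general linear systems, and Lancini and Pisanu [9] recently constructed box-TDI polyhedra that have no ESP description. This is the closest result to ours. Their examples are parallelotopes, so they are not covering polyhedra of hypergraphs. We know of no earlier counterexample to the converse of either assertion of Theorem 1.1.

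A counterexample must overcome the freedom to replace $\Lambda$ by other edges. Call $\Lambda$ *rigid* if it is the only collection $\Pi$ with $|\Pi|\ge|\Lambda|$ and $d_\Pi\le d_\Lambda$. Every subpartition of a rigid collection is an ordinary partition of it. Our main tool places prescribed matrices inside rigid collections while keeping the dual denominators small.

**Theorem 1.2** *Let $B$ be a 0–1 matrix with row set $I\neq\emptyset$ and column set $W$, and let $S_i\subseteq W$ be the support of row $i$.*

*(a) There is a half-Mengerian, box-TDI/4 clutter $\mathcal H=(V,\mathcal E)$, with $W\subseteq V$ and $|V|\le|W|+6|I|$, that has a rigid collection $\{R_i:i\in I\}$ with $R_i\cap W=S_i$ for all $i$.*

*(b) If $|I|\ge4$ and deleting some three rows from $B$ leaves a totally unimodular matrix, then $\mathcal H$ can be chosen box-half-Mengerian.*

Part (b) yields a lower bound at every degree $d\ge2$.

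**Theorem 1.3** *For every integer $d\ge2$, some box-half-Mengerian clutter has a rigid collection $\Lambda$ with the following property: for every subpartition $(\Lambda_1,\Lambda_2)$ of $\Lambda$, there is a vertex $v$ with*

$$d_\Lambda(v)=d\quad\text{and}\quad\max\{d_{\Lambda_1}(v),d_{\Lambda_2}(v)\}\ge\lceil d/2\rceil+1.$$

*For $d=3$, there is such a clutter with 25 vertices and 11 edges.*

When $d=3$, the vertex $v$ violates both (iii′) and (iv′).

**Corollary 1.4** *There is a box-half-Mengerian clutter that is not QESP. It remains a counterexample if either (iii′) or (iv′) is dropped from the definition.*

One might hope to obtain a characterization by choosing other degree bounds. A *degree rule* is a set $\mathcal R$ of integer triples $(d,a,b)$, with $a\ge b\ge0$ and $a+b\le d$, that is closed under balancing in the following sense:

$$(d,a,b)\in\mathcal R,\quad a+b=d,\quad a\ge b+2\quad\Longrightarrow\quad(d,a-1,b+1)\in\mathcal R.$$

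A hypergraph *obeys* $\mathcal R$ if every collection $\Lambda$ has a subpartition such that

$$\big(d_\Lambda(v),\ \max\{d_{\Lambda_1}(v),d_{\Lambda_2}(v)\},\ \min\{d_{\Lambda_1}(v),d_{\Lambda_2}(v)\}\big)\in\mathcal R\quad\text{for all }v\in V.$$

The ESP, PESP, and QESP properties are all of this form.

**Theorem 1.5** *Let $\mathcal R$ be a degree rule obeyed by all box-half-Mengerian clutters. Then, for every positive integer $k$, some Mengerian clutter obeys $\mathcal R$ and is not box-TDI/$k$. In particular, no degree rule characterizes box-half-Mengerian hypergraphs.*

With denominator four, the failure is as large as it can be.

**Theorem 1.6** *Each of the following occurs for a collection $\Lambda$ in a half-Mengerian, box-TDI/4 clutter.*

*(a) For any prescribed $d\ge1$: every subpartition of $\Lambda$ has a vertex $v$ with $d_\Lambda(v)=\max\{d_{\Lambda_1}(v),d_{\Lambda_2}(v)\}=d$.*

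*(b) For infinitely many $n$: the clutter has $n$ vertices, and every subpartition of $\Lambda$ has a vertex $v$ with $|d_{\Lambda_1}(v)-d_{\Lambda_2}(v)|\ge\sqrt{n/28}$.*

The order of magnitude in (b) is best possible. By results of Spencer [15] and Lovász, Spencer, and Vesztergombi [10] (see Chapter 13 of [1]), any $n$ subsets of a finite set admit a two-coloring of that set with discrepancy $O(\sqrt n)$. Hence every collection in every hypergraph on $n$ vertices has a partition with $|d_{\Lambda_1}(v)-d_{\Lambda_2}(v)|=O(\sqrt n)$ for all $v$.

Two questions are not settled here. We do not decide whether every box-Mengerian hypergraph is ESP. Nor do we decide whether the imbalance can be unbounded in box-half-Mengerian hypergraphs; Theorem 1.3 gives the lower bound three.

Theorem 1.2 is proved in Section 2, and Theorems 1.3, 1.5, and 1.6 are derived from it in Section 3.

## 2 Proofs

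We begin with the construction. Fix a partition of $I$ into nonempty classes $I_1,\dots,I_r$, and write $i\prec j$ if the class of $i$ precedes that of $j$. For each $i\in I-I_r$, introduce six new vertices, forming the sets

$$P_i=\{p_i^1,p_i^2,p_i^3\}\quad\text{and}\quad Q_i=\{q_i^1,q_i^2,q_i^3\}.$$

For each $i\in I_r$, let $P_i$ consist of one new vertex. Let $V$ be the union of $W$ and all these sets, and let $\mathcal E$ consist of

$$R_i=S_i\cup P_i\cup\bigcup_{h\prec i}Q_h\qquad(i\in I),$$

$$F_i^a=(P_i-\{p_i^a\})\cup\{q_i^a\}\qquad(i\in I-I_r,\ a=1,2,3).$$

Put $\mathcal H=(V,\mathcal E)$ and $\Lambda=\{R_i:i\in I\}$.

Each edge meets exactly one set $P_i$, and we call this $i$ its *type*. Edges of different types are therefore incomparable. So are distinct edges of the same type, by inspection. Thus $\mathcal H$ is a clutter.

The four sets $F_i^1,F_i^2,F_i^3,Q_i$ form a copy of Seymour's clutter of triangles of $K_4$ [14]. Writing $\chi$ for incidence vectors, we have

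$$\chi(F_i^1)+\chi(F_i^2)+\chi(F_i^3)=2\chi(P_i)+\chi(Q_i)\le2\chi(R_i)+\chi(R_j)\quad\text{whenever }i\prec j.\tag{2.1}$$

This exchange lets a fractional solution avoid using $R_i$ and $R_j$ together. It needs two copies of $R_i$, however, and $\Lambda$ has only one. The next lemma shows that no other exchange applies to $\Lambda$ either.

**Lemma 2.1** *The collection $\Lambda$ is rigid.*

**Proof.** Suppose $|\Pi|\ge|I|$ and $d_\Pi\le d_\Lambda$. Any two edges of type $i$, equal or not, share a vertex of $P_i$, and $d_\Lambda=1$ on $P_i$. So $\Pi$ has at most one member of each type, and hence exactly one.

We show that the member of type $i$ is $R_i$, by downward induction on the class of $i$. For $i\in I_r$ there is no other edge of type $i$. For $i\notin I_r$, the induction hypothesis gives $R_j\in\Pi$ for all $j\succ i$. These are exactly the members of $\Lambda$ that meet $Q_i$, so no further member of $\Pi$ meets $Q_i$. This excludes $F_i^1,F_i^2,F_i^3$. ■

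To bound denominators, we first restrict the support of an optimal dual solution and then study the rows that remain. This is the scheme of Schrijver's criterion for box-TDI systems (Theorem 5.35 in [13]). Here total unimodularity is replaced by a bound on the denominators of basic solutions, as in the $k$-regular matrices of Appa and Kotnyek [2].

For $\boldsymbol\alpha\in\mathbb Q^{\mathcal E}$, let $d_{\boldsymbol\alpha}(v)$ be the sum of $\alpha(E)$ over the edges $E$ containing $v$. For $1\le t\le r$, let $L_t$ be the space of all $\boldsymbol\alpha$ with $\alpha(R_i)=0$ for every $i\notin I_t$. Call $\boldsymbol\alpha\in L_t$ *$t$-basic* if it is the unique solution in $L_t$ of a system of equations, each of the form $\alpha(E)=0$ or $d_{\boldsymbol\alpha}(v)=\text{an integer}$.

**Lemma 2.2** *If the optimum of (1.1) is finite, then it is attained by some $(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma)$ such that $\boldsymbol\alpha$ is $t$-basic for some $t$, and $\beta(v),\gamma(v)\in\{0,|w(v)-d_{\boldsymbol\alpha}(v)|\}$ for all $v$.*

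**Proof.** Take an optimal solution that minimizes $\sum_{i\in I}\alpha(R_i)$. Suppose $\alpha(R_i)$ and $\alpha(R_j)$ are both positive for some $i\prec j$. For small $\epsilon>0$, decrease them by $2\epsilon$ and $\epsilon$, respectively, and increase each $\alpha(F_i^a)$ by $\epsilon$. By (2.1) the result is feasible, and it has the same objective value. This contradicts our choice. So $\boldsymbol\alpha\in L_t$ for some $t$.

Delete the variables $\alpha(R_i)$ with $i\notin I_t$, add a slack variable $s(v)$ to each constraint, and take a basic optimal solution of the resulting program. The columns of its nonzero variables are linearly independent. Thus at most one of $\beta(v),\gamma(v),s(v)$ is nonzero for each $v$, which gives the assertion on $\boldsymbol\beta$ and $\boldsymbol\gamma$.

Let $V_0$ be the set of vertices at which all three vanish. By the same independence, $\boldsymbol\alpha$ is determined by its zero coordinates and the equations $d_{\boldsymbol\alpha}(v)=w(v)$ for $v\in V_0$. So it is $t$-basic. ■

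The following lemma eliminates the three variables belonging to one type.

**Lemma 2.3** *Let $\Sigma$ be a system of linear equations in $\mu_1,\mu_2,\mu_3,\theta$ with integral right-hand sides. Suppose $(\boldsymbol\mu^*,\theta^*)$ is the unique solution of $\Sigma$ with $\theta=\theta^*$. Call $\Sigma$* free *if it has a solution for every value of $\theta$.*

*(a) Suppose each left-hand side is $\mu_a$ or $\mu_a+\mu_b+\theta$, with $a\ne b$. Then $2\mu_a^*\in\mathbb Z+\theta^*\mathbb Z$ for all $a$. If $\theta^*\notin\mathbb Z$, then $\Sigma$ is free.*

*(b) Suppose each left-hand side is $\mu_a$, $\mu_a+\theta$, or $\mu_a+\mu_b$, with $a\ne b$. Then $\mu_a^*\in\frac12\mathbb Z+\theta^*\mathbb Z$ for all $a$. If $\theta^*\notin\frac12\mathbb Z$, then $\Sigma$ is free.*

**Proof.** Let $G$ be the graph on $\{1,2,3\}$ in which $ab$ is an edge if some equation contains both $\mu_a$ and $\mu_b$. Call $a$ an *anchor* if some equation contains $\mu_a$ and neither of the other two $\mu$-variables. To prove that $\Sigma$ is free, it suffices to solve its homogeneous version with $\theta=1$.

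First suppose that $G$ is a triangle. In (a), the three edge equations give $2\mu_a^*+\theta^*\in\mathbb Z$ for all $a$. If $\theta^*\notin\mathbb Z$, then no $\mu_a^*$ is an integer, so there is no anchor. The homogeneous system is then solved by $\boldsymbol\mu=(-\frac12,-\frac12,-\frac12)$, $\theta=1$. In (b), the edge equations give $\mu_a^*\in\frac12\mathbb Z$ for all $a$. If $\theta^*\notin\frac12\mathbb Z$, then no equation contains $\theta$, so $\Sigma$ is free.

Now suppose that $G$ is a forest. Each component contains an anchor. Otherwise we could add $1$ on one side of its bipartition and $-1$ on the other, contradicting uniqueness. Propagating values from the anchors gives $\mu_a^*\in\mathbb Z+\theta^*\mathbb Z$ in both cases.

In (a), let $\theta^*\notin\mathbb Z$. Then no two anchors are adjacent. Each component is a path with at most three vertices, so its anchors lie on one side of its bipartition. Assign $0$ to that side and $-1$ to the other. With $\theta=1$, this solves the homogeneous system.

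In (b), let $\theta^*\notin\frac12\mathbb Z$. Then $-\theta^*,0,\theta^*$ are distinct modulo $1$. Propagation shows that $\mu_a^*\equiv\delta_a\theta^*\pmod 1$ for a unique $\delta_a\in\{-1,0,1\}$. The three kinds of equation force $\delta_a=0$, $\delta_a=-1$, and $\delta_a=-\delta_b$, respectively. So $\boldsymbol\mu=\boldsymbol\delta$, $\theta=1$ solves the homogeneous system. ■

**Lemma 2.4** *Let $\boldsymbol\alpha$ be $t$-basic. Put $\lambda_i=\alpha(R_i)$ for $i\in I_t$, and $\sigma=\sum_{i\in I_t}\lambda_i$.*

*(a) For $h\in I-I_r$ and $a=1,2,3$, we have $2\alpha(F_h^a)\in\mathbb Z+\lambda_h\mathbb Z$ if $h\in I_t$, and $\alpha(F_h^a)\in\frac12\mathbb Z+\sigma\mathbb Z$ otherwise.*

*(b) The vector $\boldsymbol\lambda$ is the unique solution of a system of equations of the forms*

$$\lambda_i=\text{an integer},\qquad\sum_{i\in I_t}B_{iv}\lambda_i=\text{an integer}\ \ (v\in W),\qquad\sum_{i\in I_t}\lambda_i=\text{an element of }\tfrac12\mathbb Z,$$

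*where the last form does not occur if $t=1$.*

**Proof.** Fix a system that determines $\boldsymbol\alpha$ in $L_t$. For $h\in I-I_r$, let $\Sigma_h$ consist of its equations that belong to the edges $F_h^1,F_h^2,F_h^3$ or to the vertices of $P_h\cup Q_h$. The variables $\mu_a=\alpha(F_h^a)$ occur in no other equation. For $\{a,b,c\}=\{1,2,3\}$, the degrees on $L_t$ are as follows.

| class of $h$ | $d_{\boldsymbol\alpha}(p_h^c)$ | $d_{\boldsymbol\alpha}(q_h^a)$ |
|---|---|---|
| before $I_t$ | $\mu_a+\mu_b$ | $\mu_a+\sigma$ |
| $I_t$ | $\mu_a+\mu_b+\lambda_h$ | $\mu_a$ |
| after $I_t$ | $\mu_a+\mu_b$ | $\mu_a$ |

Apply Lemma 2.3(a) with $\theta=\lambda_h$ in the middle case, and Lemma 2.3(b) with $\theta=\sigma$ in the other two. The uniqueness hypothesis holds because $\boldsymbol\alpha$ is $t$-basic. This proves (a).

The equations outside all $\Sigma_h$ are trivial or have one of the first two forms in (b). Keep them, discard every free $\Sigma_h$, and replace every other $\Sigma_h$ by the equation that fixes its $\theta$ at the present value. Each solution of the new system extends to a solution of the old one, so $\boldsymbol\lambda$ is its only solution.

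By Lemma 2.3, each added equation fixes some $\lambda_h$ at an integer or fixes $\sigma$ at an element of $\frac12\mathbb Z$. The latter happens only if the class of $h$ precedes $I_t$, since $\Sigma_h$ is free when it follows $I_t$. This proves (b). ■

**Proof of Theorem 1.2.** For any choice of classes, $|V|\le|W|+6|I|$ and $R_i\cap W=S_i$, and $\Lambda$ is rigid by Lemma 2.1. By Lemma 2.2, $\mathcal H$ is box-TDI/$k$ provided that, for each $t$, all $t$-basic vectors are $\frac1k$-integral.

For (a), let every class be a singleton. We first show the following.

(1) If $I_t=\{j\}$ and $\boldsymbol\alpha$ is $t$-basic, then $\boldsymbol\alpha$ is $\frac14$-integral. Its only coordinates that can fail to be half-integral are the $\alpha(F_j^a)$, and these too are half-integral if $\alpha(R_j)=0$.

By Lemma 2.4(b), the number $\lambda_j=\sigma$ satisfies an equation with coefficient one and a half-integral right-hand side. Now (1) follows from Lemma 2.4(a). In particular, $\mathcal H$ is box-TDI/4.

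(2) $\mathcal H$ is half-Mengerian.

Let $\boldsymbol w\ge\mathbf 0$ be integral. The optimal solutions of (1.2) that minimize $\sum_i\alpha(R_i)$ form a face of the feasible polytope. Let $\boldsymbol\alpha$ be a vertex of this face. The exchange (2.1) shows that $\boldsymbol\alpha\in L_t$ for some $t$, say with $I_t=\{j\}$. Being a vertex of the polytope, $\boldsymbol\alpha$ is $t$-basic. By (1), we may assume that $j\notin I_r$ and $\alpha(R_j)>0$.

We have $F_j^a-R_j=\{q_j^a\}$ and $d_{\boldsymbol\alpha}(q_j^a)=\alpha(F_j^a)$. If $\alpha(F_j^a)<w(q_j^a)$, then a small amount could be moved from $R_j$ to $F_j^a$, contradicting minimality. So $\alpha(F_j^a)=w(q_j^a)$ is an integer for each $a$. Hence $\boldsymbol\alpha$ is half-integral by (1). This proves (2), and with it (a).

For (b), take $r=2$, let $I_2$ consist of the three deleted rows, and let $I_1=I-I_2$.

(3) Every $1$-basic vector is half-integral.

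The system in Lemma 2.4(b) has an integral right-hand side. Its coefficient vectors are unit vectors and columns of the submatrix of $B$ with row set $I_1$, so its matrix is totally unimodular. Hence $\boldsymbol\lambda$ is integral, and Lemma 2.4(a) gives (3).

(4) Every $2$-basic vector is half-integral.

Choose three independent equations from the system in Lemma 2.4(b), and let $M$ be their $3\times3$ coefficient matrix. Its entries are $0$ and $1$.

Suppose $M$ has an all-one row. Replace each row having exactly two ones by its difference from the all-one row. The other two rows are then unit vectors, so $|\det M|=1$. Since the right-hand side is half-integral, so is $\boldsymbol\lambda$.

Suppose $M$ has no all-one row. Then the right-hand side is integral. Either some row is a unit vector and $|\det M|=1$, or all rows have two ones and $|\det M|=2$. Again $\boldsymbol\lambda$ is half-integral.

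Thus $\sigma\in\frac12\mathbb Z$. Every edge $F_h^a$ has $h\notin I_2$, so Lemma 2.4(a) gives $\alpha(F_h^a)\in\frac12\mathbb Z+\sigma\mathbb Z=\frac12\mathbb Z$. This proves (4).

By (3) and (4), $\mathcal H$ is box-half-Mengerian. ■

## 3 Applications

Let $\Lambda=\{R_i:i\in I\}$ be a collection supplied by Theorem 1.2. Since it is rigid, each subpartition $(\Lambda_1,\Lambda_2)$ corresponds to a signing $\varepsilon:I\to\{1,-1\}$, where $\varepsilon(i)=1$ exactly when $R_i\in\Lambda_1$. Moreover,

$$d_{\Lambda_1}(v)-d_{\Lambda_2}(v)=\sum_{i\in I}B_{iv}\,\varepsilon(i)\quad\text{for all }v\in W.\tag{3.1}$$

For $J\subseteq I$, write $\varepsilon(J)=\sum_{i\in J}\varepsilon(i)$. When $W$ is given as a family of subsets of $I$, we take $B$ to be its incidence matrix.

### 3.1 Box-half-Mengerian clutters

**Proof of Theorem 1.3.** We begin with the small example for $d=3$. Let $|I|=5$, and let $W$ consist of all ten triples in $I$. A 0–1 matrix with two rows is totally unimodular, so Theorem 1.2(b) applies. The clutter constructed in its proof has $10+2\cdot6+3=25$ vertices and $5+2\cdot3=11$ edges. Every signing of $I$ is constant on some triple, and this triple is the required vertex.

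For general $d\ge2$, let $I_1=\{1,\dots,4d\}$ and $I_2=\{o_1,o_2,o_3\}$. Let $W$ consist of all sets $J\cup T$ of size $d$, where $J$ is a possibly empty interval of $I_1$ and $T\subseteq I_2$. Interval matrices are totally unimodular, so Theorem 1.2(b) applies again. Each $v\in W$ has $d_\Lambda(v)=d$. By (3.1), it suffices to find, for each signing, some $v\in W$ with $|\varepsilon(v)|\ge2$.

Assume that $|\varepsilon(v)|\le1$ for all $v\in W$. By symmetry, we may suppose that $\varepsilon(o_1)=\varepsilon(o_2)=1$. Then $\{o_1,o_2\}\notin W$, so $d\ge3$. Write $[i,j]=\{i,\dots,j\}$.

(1) $\varepsilon(o_3)=1$.

Suppose $\varepsilon(o_3)=-1$. An interval of length $d-1$ can be completed to a member of $W$ by $o_1$ or by $o_3$, so its sum is $0$. An interval of length $d-2$ can be completed by $\{o_1,o_2\}$, so its sum is at most $-1$. Hence, for $i\ge d-1$,

$$\varepsilon(i)=\varepsilon([i-d+2,i])-\varepsilon([i-d+2,i-1])\ge1.$$

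The interval $[d-1,2d-3]$ then has length $d-1$ and a positive sum. This contradiction proves (1).

By (1), $I_2\notin W$, so $d\ge4$. An interval of length $d-3$ can be completed by $I_2$, so its sum is at most $-2$. Hence, for $i\ge d$,

$$\varepsilon([i-2,i])=\varepsilon([i-d+1,i])-\varepsilon([i-d+1,i-3])\ge-1+2=1.$$

Dividing $[d+1,4d]$ into $d$ intervals of length three shows that its sum is at least $d\ge4$. Dividing it into three intervals of length $d$ shows that its sum is at most $3$. This is a contradiction. ■

### 3.2 Degree rules

For $n\ge3$, let $\mathcal G_n$ be the clutter with vertices $z,v_1,\dots,v_n,v_1',\dots,v_n'$ and edges

$$K=\{z,v_1,\dots,v_n\}\quad\text{and}\quad E_i=\{z,v_i,v_i'\}\quad(i=1,\dots,n).$$

**Lemma 3.1** *The following statements hold.*

*(a) Every collection in $\mathcal G_n$ has a partition with $|d_{\Lambda_1}(v)-d_{\Lambda_2}(v)|\le2$ for all $v$.*

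*(b) $\mathcal G_n$ is Mengerian.*

*(c) If $\mathcal G_n$ is box-TDI/$k$, then $n-1$ divides $k$.*

**Proof.** (a) Pair off equal edges as long as possible, and put one edge of each pair in each part. Divide the remaining edges, which are distinct, into two groups whose sizes differ by at most one. The difference at $z$ is at most one. Every other vertex lies in at most two of the remaining edges.

(b) Let $\boldsymbol w\ge\mathbf 0$ be integral. Choose $j$ minimizing $c=w(v_j)-w(v_j')$, and ignore the capacity of $z$ for the moment.

If $c\le0$, take $\min\{w(v_i),w(v_i')\}$ copies of each $E_i$. A vertex cover of the same weight consists of $v_j$ and a lighter vertex from each other pair $\{v_i,v_i'\}$. If $c>0$, take $c$ copies of $K$ and $w(v_i')$ copies of each $E_i$. A vertex cover of the same weight is $\{v_j\}\cup\{v_i':i\ne j\}$.

In both cases the collection respects all capacities except possibly that of $z$. If it has more than $w(z)$ members, keep only $w(z)$ of them and use the cover $\{z\}$. So (1.2) has an integral optimal solution.

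(c) Set $w(z)=n-1$, $w(v_i)=1$, and $w(v_i')=0$. Let $\boldsymbol l=\mathbf 0$, let $u(v_i')=\frac12$, and let $\boldsymbol u$ be $+\infty$ elsewhere. Define

$$x(z)=\frac{n-2}{2(n-1)},\qquad x(v_i)=\frac1{2(n-1)},\qquad x(v_i')=\frac12,$$

$$\alpha(K)=\frac1{n-1},\qquad\alpha(E_i)=\gamma(v_i')=\frac{n-2}{n-1},\qquad\boldsymbol\beta=\mathbf 0.$$

These are feasible primal and dual solutions, and both have value $(n^2-2n+2)/(2n-2)$. So they are optimal.

The numbers $x(z)$ and $x(v_i)$ lie strictly between their bounds. By complementary slackness, every optimal dual solution satisfies $\alpha(K)+\alpha(E_i)=1$ for all $i$, and $\alpha(K)+\sum_i\alpha(E_i)=n-1$. These equations force $\alpha(K)=1/(n-1)$. ■

**Proof of Theorem 1.5.** Let $d\ge2$. The clutter of Theorem 1.3 obeys $\mathcal R$, and its collection $\Lambda$ is rigid. So $\mathcal R$ contains a triple $(d,a,d-a)$ with $a\ge\lceil d/2\rceil+1$. By closure under balancing, $\mathcal R$ contains every triple $(d,a,b)$ with $a+b=d$ and $0\le a-b\le2$.

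The same holds for $d=1$, because $\Lambda$ has degree one on the sets $P_i$. It holds for $d=0$ by considering the empty collection.

By Lemma 3.1(a), every $\mathcal G_n$ therefore obeys $\mathcal R$. By Lemma 3.1(b) and (c), $\mathcal G_{k+2}$ is Mengerian and is not box-TDI/$k$. ■

### 3.3 Quarter-integral duals

**Proof of Theorem 1.6.** For (a), let $|I|=2d-1$, let $W$ consist of all $d$-element subsets of $I$, and apply Theorem 1.2(a). Every signing is constant on some member of $W$.

For (b), we use the Hadamard lower bound for discrepancy, which goes back to Olson and Spencer [11]. Let $m\ge2$ be a power of two, and let $H$ be an $m\times m$ Hadamard matrix whose first row is all ones. Apply Theorem 1.2(a) to $B=\frac12(H+\mathbf 1\mathbf 1^T)$. The resulting clutter has $n$ vertices, where $m\le n\le7m$.

Let $\varepsilon$ be a signing, and put $\tau=\varepsilon(I)$. We have $\|\varepsilon^TH\|^2=m^2$ and $\varepsilon^TH\mathbf 1=m\,\varepsilon(1)$. Since $\tau$ is even, $\tau^2\ge2|\tau|$. Therefore

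$$4\|\varepsilon^TB\|^2=m^2+2m\,\tau\,\varepsilon(1)+m\tau^2\ge m^2.$$

So some coordinate of $\varepsilon^TB$ has absolute value at least $\sqrt m/2\ge\sqrt{n/28}$. The assertion follows from (3.1). ■
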